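# Exponentially Tight Bounds on the Campbell Cost of Nondegenerate Memoryless Sampling and Channel Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum Campbell cost of a fixed order $t>0$ in exact sampling and exact channel simulation. Existing bounds locate this cost to within a few bits. For $n$ independent copies, under a moment condition and a nondegeneracy condition, we determine it up to an error exponentially small in $n$. The result holds for actual binary codes as well as for Rényi entropy, and it covers every finite channel with positive transition probabilities and nonzero mutual information. The proof uses a sampler that gives priority to rare outputs. Under an additional nonlattice condition, we obtain a closed-form expansion with error $o(1)$. In that case the Poisson functional representation, with any code, exceeds the minimum Rényi entropy by at least $t^{-1}\log\Gamma(2+t)-o(1)$ bits, and it is also strictly suboptimal for binary codes. This disproves a conjecture of Hill, Alajaji and Linder, read as optimality up to a vanishing error.

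## I. Introduction

In exact sampling, a sender and a receiver share independent samples $U_1,U_2,\dots$ from a distribution $Q$. The sender describes an index $K$ for which $U_K$ has a prescribed law $P$. In channel simulation, the sender observes $X$, the receiver must produce $Y\sim P_{Y|X}$, and the common randomness is unrestricted.

Motivated by buffer overflow, Hill, Alajaji and Linder [1] measured the message length $\ell$ by Campbell's cost [2],
$$
L(t)=\frac1t\log \mathbb E\,2^{t\ell},\qquad t>0. \tag{1}
$$
They found the optimal cost per sample, and their one-shot bounds are typically 5–10 bits apart. They also conjectured that the Poisson functional representation (PFR) [3] may be optimal whatever the cost. Flamich, Hill, Alajaji and Linder [4] have since bounded the optimal cost of channel simulation to within a constant depending on $t$.

We show that, for nondegenerate memoryless problems, the remaining uncertainty can be made exponentially small in the blocklength. Thus the optimization over all protocols reduces, up to that error, to an explicit integral.

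The idea is as follows. The natural lower bound counts how often a suitable codeword is available. A protocol normally falls short of it because several suitable codewords can be available at once, while only one can be used. An exponential cost, however, is dominated by outputs that are rare even given the input. Codewords for these outputs almost never compete with one another. If they are served first, nearly all of the loss falls on outputs that contribute almost nothing to (1).

Section II gives the setting and summarizes the results. Sections III and IV prove one-shot lower and upper bounds. Section V treats memoryless problems, and Section VI evaluates the constants.

*Notation:* We write $\log$ for the binary logarithm, $\ln$ for the natural logarithm, and $\mathbb N=\{1,2,\dots\}$. Throughout, $t>0$ is fixed, $\beta=1+t$ and $\alpha=1/\beta$, so that $t\alpha=1-\alpha$. The standard normal density is $\varphi$. The symbol $\mathcal E$ denotes a unit exponential variable independent of everything else. Constants $C,c>0$ may change between occurrences and never depend on $n$.

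## II. Preliminaries and Contributions Summary

### A. Rényi Information Measures

All alphabets are Polish. The Rényi divergence of order $\beta$ is $D_\beta(P\|Q)=t^{-1}\log\int(dP/dQ)^\beta dQ$.

For a channel $W_x=P_{Y|X=x}$ dominated by a probability measure $Q$, put $r(x,y)=(dW_x/dQ)(y)$. Sibson's information [5] is
$$
I_\beta(X;Y)=\frac1{1-\alpha}\log\int\big(\mathbb E\,r(X,y)^\beta\big)^\alpha\,Q(dy).
$$
When it is finite, let $Q_\beta$ be the probability measure proportional to $(\mathbb E\,r(X,y)^\beta)^\alpha Q(dy)$. With the choice $Q=Q_\beta$,
$$
\mathbb E\,r(X,y)^\beta=2^{tI_\beta(X;Y)}\qquad\text{for }Q\text{-a.e. }y. \tag{2}
$$

### B. Problem Setup

A *channel simulation protocol* uses common randomness $Z$ independent of $X\sim P_X$. Each value of $Z$ determines a countable list of outputs $y_k$ and lengths $\ell_k\in\mathbb L$ with $\sum_k2^{-\ell_k}\le1$. Using $X$, $Z$ and private randomness, the sender chooses $K$ so that $Y=y_K$ has conditional law $W_X$ given $X$. The cost is (1) with $\ell=\ell_K$.

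In *exact sampling*, as defined in [1], $X$ is constant, $W_X=P$ and $r=dP/dQ$. The list must be i.i.d. with law $Q$, and the lengths must be deterministic.

In either problem, $L^*(t)$ denotes the infimum of the cost. We consider two sets of lengths:

- $\mathbb L=\mathbb N$ describes uniquely decodable binary codes, by the Kraft–McMillan theorem.
- $\mathbb L=\mathbb R_+$ gives, by Campbell's theorem [2], the minimum Rényi entropy of order $\alpha$ of the index. In channel simulation this is Arimoto's conditional entropy given $Z$.

Statements apply to both choices unless a superscript $\mathbb N$ or $\mathbb R$ is shown. We write $D$ for $D_\beta(P\|Q)$ in sampling and for $I_\beta(X;Y)$ in channel simulation.

### C. Prior Work

Harsha et al. [6] introduced greedy rejection sampling for the expected length. Liu and Verdú [7] studied moments of the sample index. The PFR takes the arrival times $T_k$ of a unit-rate Poisson process and selects
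$$
K=\arg\min_k\frac{T_k}{r(X,U_k)}.
$$
We use the following published fact.

**Proposition 1** ([3], [8, Eq. (29)]). *For a target $P$ with $r=dP/dQ$, the PFR satisfies $U_K\sim P$. Given $U_K=y$, the index $K$ is geometric with mean $\int\max\{r(y),r\}\,dQ$, which lies in $[r(y),r(y)+1]$.*

Lower bounds based on the width function of $r$ were developed in [3], [9], [10]. For the expected length, the ring toss code [11] attains such a bound to within a constant. The $\frac12\log n$ redundancy of nonsingular channels was found in [10], [12], and Li [13] gave an explicit achievable constant term.

The closest result is [4, Thm. 3]. It places the minimum Arimoto entropy between a Rényi functional information and that quantity plus
$$
t+\frac{\log(1/\alpha)}{1-\alpha}.
$$
One further bit is lost for binary codes. According to [4], Fan and Wagner obtained a related characterization for a fixed target and proposal.

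For fixed-length approximate simulation, [14] compares protocols with a linear relaxation up to a constant factor, and [15] determines error exponents.

### D. Contributions

- We give a one-shot upper bound that approaches an explicit lower bound $F(t)$ whenever the cost is dominated by rare outputs (Theorem 2).
- For memoryless problems satisfying a moment condition and a nondegeneracy condition, we prove $L_n^*(t)=F_n(t)+O(2^{-cn})$ (Theorem 3). A worst-case-input version holds for finite positive channels.
- Under an additional nonlattice condition, we evaluate $L_n^*(t)$ up to $o(1)$ and show that the PFR does not attain it (Theorems 4 and 5).
- Under the conditions of Theorem 3, we determine the least overflow probability at the rate associated with $t$, up to a factor $1+O(2^{-cn})$ (Theorem 6).

The lower bound adapts the width-function converse of the works above so that it also respects integer lengths. The main new tool is the sampler of Lemma 1.

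## III. Lower Bound on the Campbell Cost

Given $(X,Y)\sim P_{XY}$, let $V$ be uniform on $(0,r(X,Y))$. Let $S=Y$ in channel simulation, and let $S$ be constant in sampling. The density of $(S,V)$ is the *width function*
$$
w(s,v)=\begin{cases}P_X\{x:r(x,s)>v\},&\text{channel simulation},\\ Q\{y:r(y)>v\},&\text{sampling}.\end{cases}
$$
The reference measure is $Q(ds)\,dv$ in the first case and $dv$ in the second. Unmarked integrals are taken against it.

Define
$$
F(t)=\inf\Big\{\frac1t\log\int w\,2^{tj}\;:\;j(s,v)\in\mathbb L\cup\{\infty\},\ \int2^{-j}\le1\Big\}. \tag{3}
$$
This is Campbell's coding problem for the density $w$. In channel simulation, rescaling $v$ shows that $F(t)$ does not depend on $Q$.

**Theorem 1.** *In both problems, $L^*(t)\ge F(t)\ge D$.*

Before the proof, we solve (3). Hölder's inequality gives, for every $a\ge0$,
$$
\int a^\alpha\le\Big(\int a\,2^{tj}\Big)^\alpha\Big(\int2^{-j}\Big)^{1-\alpha}. \tag{4}
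$$
Equality holds when $2^{-j}$ is proportional to $a^\alpha$. Since $w\le1$ and $\int w^\alpha\ge1$, the resulting lengths are nonnegative. Hence
$$
F^{\mathbb R}(t)=\frac1{1-\alpha}\log\int w^\alpha. \tag{5}
$$

For integer lengths, suppose that (5) is finite and put
$$
j_\theta=\max\{1,\lceil\theta-\alpha\log w\rceil\},\qquad\theta\in\mathbb R. \tag{6}
$$
Comparing consecutive integers shows that $j_\theta$ minimizes $w2^{tj}+\mu2^{-j}$ pointwise, where $\mu=(2^{t+1}-2)2^{\beta\theta}$. Every feasible integer-valued $j$ therefore satisfies
$$
\int w\,2^{tj}\ge\int w\,2^{tj_\theta}+\mu\Big(\int2^{-j_\theta}-1\Big). \tag{7}
$$
Thus $F^{\mathbb N}(t)$ is attained by (6) at the value of $\theta$ where $\int2^{-j_\theta}$ crosses one. At a jump, ties are split so that the integral equals one, which is possible because the reference measure has no atoms. If there is no crossing, $j=1$ on $\{w>0\}$ is optimal.

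*Proof of Theorem 1.* Consider a protocol with integer lengths. Let $\mu_i(A)$ be the expected number of list entries with length $i$ and output in $A$. Then $\sum_i2^{-i}\mu_i(\mathcal Y)\le1$.

Let $v_i$ be the $Q$-density of the absolutely continuous part of $\mu_1+\dots+\mu_i$, with $v_0=0$. In sampling, $v_i$ is constant. Since $Z$ is independent of $X$, the measure $\mathbb P(\ell\le i,\ Y\in\cdot\mid X=x)$ is dominated both by $\mu_1+\dots+\mu_i$ and by $W_x$. Consequently,
$$
\mathbb P(\ell\le i)\le\mathbb E\int\min\{r(X,y),v_i(y)\}\,Q(dy)=\mathbb P(V<v_i(S)). \tag{8}
$$
Set $j(s,v)=\min\{i:v<v_i(s)\}$. Then
$$
\int2^{-j}=\sum_i2^{-i}\int(v_i-v_{i-1})\,dQ\le1,
$$
and (8) says that $\ell$ stochastically dominates $j(S,V)$. Hence $L(t)\ge F(t)$. For real lengths, round up to a grid, apply the same argument, and let the mesh tend to zero.

For the second inequality, fix $s$. Since $w$ is nonincreasing in $v$,
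$$
\Big(\int_0^\infty w^\alpha dv\Big)^\beta
=\beta\int_0^\infty\Big(\int_0^v w(s,v')^\alpha dv'\Big)^t w(s,v)^\alpha\,dv
\ge\beta\int_0^\infty v^tw\,dv.
$$
The last expression is $\mathbb E\,r(X,s)^\beta$ in channel simulation and $\int r^\beta dQ$ in sampling. Substituting in (5) gives $F(t)\ge D$. ∎

## IV. Upper Bound using Priority Sampling

For $u>0$, define
$$
B_u=\mathbb E\Big[\big(\mathbb E[\,r(X,Y)^{u/2}\mid X]\big)^2\Big].
$$
The inner expectation equals $\int r(X,y)^{1+u/2}Q(dy)$, which is at least one. In sampling, $\log B_u=uD_{1+u/2}(P\|Q)$.

**Theorem 2.** *Let $u>t$, and suppose that $F(t)$ and $B_u$ are finite. In both problems,*
$$
L^*(t)\le F(t)+C\big(B_u\,2^{-tF(t)}\big)^{1/(2t+2)},
$$
*where $C$ depends only on $t$ and $u$.*

For $u$ near $t$, the quantity $B_u$ involves a lower Rényi order than $F(t)$ does. This difference will make the error term small.

The sampler below uses the acceptance regions of the ring toss code [11] and the sequential bookkeeping of greedy rejection sampling [6]. It applies them only to a set of outputs of probability at most $\varepsilon$.

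**Lemma 1 (Priority sampler).** *Let $0<\varepsilon\le1/2$, and let $u>0$ satisfy $B_u<\infty$. Let $A_1,A_2,\ldots$ be disjoint subsets of $\mathcal Y\times(0,\infty)$ whose union contains $(Y,V)$ almost surely. Suppose that $A_i$ has finite positive measure $m_i$ under $Q(dy)\,dv$. Assign to $A_i$ finitely many candidates, with weights in $[0,1-\varepsilon]$ that sum to $m_i$.*

*Then there is an exact selection rule, on a list made of these candidates and a backup sequence, with the following properties.*

1. *A candidate of weight $\omega$ assigned to $A_i$ is selected with probability at most $(\omega/m_i)\,\mathbb P((Y,V)\in A_i)$.*
2. *If $K'$ is the selected position in the backup sequence, then $\mathbb E[(K')^u;\ \text{backup used}]\le C_uB_u/\varepsilon$.*

*If membership in each $A_i$ depends only on $v$, the list is i.i.d. with law $Q$.*

*Proof.* Enumerate the candidates and let $\omega_k$ be their weights. Independently for each $k$, draw $(U_k,V_k)$ from the normalized restriction of $Q(dy)\,dv$ to the set assigned to candidate $k$. Its output is $U_k$. The backup sequence consists of further independent samples from $Q$.

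For an input $x$, put $g(x)=\int r(x,y)^{u/2}W_x(dy)$ and define
$$
E_x=\{y:r(x,y)^{u/2}>g(x)/\varepsilon\},\qquad R_x=\{(y,v):y\in E_x,\ v<r(x,y)\}.
$$
Markov's inequality gives $W_x(E_x)\le\varepsilon$. Let $a_k=\omega_k\,\mathbb P((U_k,V_k)\in R_x)$. For almost every $x$, the sets $A_i$ cover $R_x$ up to a null set. Hence $\sum_ka_k=W_x(E_x)$.

Examine the candidates in order. If candidate $k$ is reached and lies in $R_x$, accept it with probability
$$
\frac{\omega_k}{1-\sum_{l<k}a_l}\le1.
$$
By induction and independence, candidate $k$ is reached with probability $1-\sum_{l<k}a_l$. If it is assigned to $A_i$, it follows that
$$
\mathbb P(k\text{ accepted},\ U_k\in dy,\ V_k\in dv)=\frac{\omega_k}{m_i}\,\mathbf 1_{A_i\cap R_x}(y,v)\,Q(dy)\,dv.
$$
Integrating and averaging over $x$ proves property 1. Summing over $k$ shows that this stage produces exactly the restriction of $W_x$ to $E_x$.

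With probability $1-W_x(E_x)$, no candidate is accepted. In that case, run the PFR on the backup sequence with target $W_x(\cdot\mid E_x^c)$. The overall output then has law $W_x$. Like the PFR, this rule is noncausal.

The backup target has density at most $2r(x,\cdot)$. A geometric variable of mean $m$ has $u$th moment at most $C_um^u$. Proposition 1 therefore gives
$$
\mathbb E[(K')^u;\ \text{backup used}\mid X=x]\le C_u\int_{E_x^c}(1+r^u)\,dW_x\le C_u\big(1+g(x)^2/\varepsilon\big),
$$
where we used $r^u\le r^{u/2}g(x)/\varepsilon$ on $E_x^c$. Since $\mathbb E\,g(X)^2=B_u\ge1$, property 2 follows.

If the sets $A_i$ depend only on $v$, then $U_k\sim Q$ is independent of $V_k$. The sender can draw $V_k$ privately. ∎

*Proof of Theorem 2.* Let $\varepsilon=2^{-b}$ for an integer $b\ge3$, and let $j$ attain (3). Round $j$ up to a multiple of $\varepsilon$, and raise it to $2b+2$ wherever it is smaller. Call the result $\hat j$. If $j$ is integer-valued, so is $\hat j$. We have
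$$
\int2^{-\hat j}\le1,\qquad\mathbb E\,2^{t\hat j(S,V)}\le2^{t\varepsilon}2^{tF(t)}+4^t\varepsilon^{-2t}.
$$

Apply Lemma 1 to the level sets $\{\hat j=l\}$, $l<\infty$, that have positive measure $m_l$. To each such set assign two groups of candidates:

- $\lceil(1-6\varepsilon)m_l\rceil$ candidates of length $l$, sharing the weight $(1-7\varepsilon)m_l$ equally;
- $\lceil8\varepsilon m_l\rceil$ candidates of length $l+1$, sharing the weight $7\varepsilon m_l$ equally.

Each weight is at most $1-\varepsilon$. Since $1-2^{-\varepsilon}\ge\varepsilon/2$, the Kraft sum of the candidates is at most
$$
(1-2\varepsilon)\sum_lm_l2^{-l}+\frac32\cdot\frac{2^{-2b-2}}{1-2^{-\varepsilon}}\le1-\varepsilon.
$$
Give backup position $k$ the length $b+\lceil(u/t)\log k+\log\zeta(u/t)\rceil$, where $\zeta$ is the Riemann zeta function. These lengths add at most $\varepsilon$ to the Kraft sum, so the code is valid. All lengths are deterministic.

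By property 1, the candidates contribute at most $(1+7\varepsilon2^t)\,\mathbb E\,2^{t\hat j(S,V)}$ to $\mathbb E\,2^{t\ell}$. By property 2, the backup contributes at most $C\varepsilon^{-t-1}B_u$. Therefore
$$
2^{tL^*(t)}\le(1+C\varepsilon)\,2^{tF(t)}+C\varepsilon^{-2t-1}B_u. \tag{9}
$$

Let $\rho=(B_u2^{-tF(t)})^{1/(2t+2)}$. If $\rho\le1/8$, choose $\varepsilon\in(\rho/2,\rho]$ to obtain $2^{t(L^*-F)}\le1+C\rho$. Otherwise choose $\varepsilon=1/8$ to obtain $2^{t(L^*-F)}\le C\rho^{2t+2}$. In both cases $L^*(t)-F(t)\le C\rho$. ∎

## V. Asymptotic Results

We now take $n$ independent copies and write $L_n^*(t)$ and $F_n(t)$. In channel simulation we assume $I_\beta(X;Y)<\infty$ and choose $Q=Q_\beta$. In both problems, $\mathbb E\,r(X,Y)^t=2^{tD}$. We use two single-letter conditions.

**(A1)** $\mathbb E\,r(X,Y)^u<\infty$ for some $u>t$.

**(A2)** $r(X,Y)$ is not almost surely a function of $X$.

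Condition (A2) fails only if almost every $W_x$ is $Q$ conditioned on a set. Both conditions therefore hold for every finite channel with positive transition probabilities and $I(X;Y)>0$.

### A. The Optimal Cost

**Theorem 3.** *Under (A1) and (A2), in both problems,*
$$
0\le L_n^*(t)-F_n(t)\le C\,2^{-cn}.
$$

*Proof.* By (A1), $V$ has a finite moment of some order $u>t$ at every blocklength. Lengths of the form $\lceil(u/t)\log(1+v)+C\rceil$ then show that $F_n(t)<\infty$.

By (A2), the conditional Jensen inequality is strict:
$$
B_t<\mathbb E\,r(X,Y)^t=2^{tD}.
$$
By (A1) and dominated convergence, $B_u<2^{tD}$ for some $u>t$. For $n$ copies, $B_u$ becomes $B_u^n$, while Theorem 1 gives $F_n(t)\ge nD$. Theorem 2 completes the proof. ∎

For finite alphabets, $w(s,\cdot)$ depends only on the type of $s$ and has polynomially many steps. The integrals in (5) and (7) are then sums of polynomially many terms.

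*Remark 1.* Condition (A2) cannot simply be dropped. In sampling, let $P=Q(\cdot\mid A)$ with $0<Q(A)<1$, and put $p=Q(A)^n$. Any $k$ positions contain a usable sample with probability $1-(1-p)^k$. The cost is therefore at least the Rényi entropy of a geometric variable of mean $1/p$, namely
$$
\log\frac1p+\frac{\log(1/\alpha)}{1-\alpha}+o(1).
$$
Since $F_n(t)\le\log(1/p)+1$, the gap is at least $\log e-1-o(1)$.

**Corollary 1 (Worst-case input).** *Let $W$ be a finite channel with positive entries and at least two distinct rows. Let $\bar L_n^*(t)$ be the infimum of $\max_{x^n}t^{-1}\log\mathbb E[2^{t\ell}\mid x^n]$ over protocols that are exact for every input. Let $\bar F_n(t)$ be the supremum of (3) for $W^{\otimes n}$ over input laws of full support. Then*
$$
0\le\bar L_n^*(t)-\bar F_n(t)\le C\,2^{-cn}.
$$

*Proof.* Common randomness makes the set of achievable vectors $(\mathbb E[2^{t\ell}\mid x^n])_{x^n}$ convex. By the minimax theorem, $\bar L_n^*(t)$ is the supremum of $L^*(t)$ over input laws of full support. Theorem 1 gives the lower bound. It also gives $\bar F_n(t)\ge nC_\beta$, where $C_\beta=\max_{P_X}I_\beta(X;Y)>0$.

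There is a law $Q$ with $\max_xD_\beta(W_x\|Q)=C_\beta$ [16]. Each row has full support, so either $W_x=Q$ or $D_{1+t/2}(W_x\|Q)<D_\beta(W_x\|Q)$. Hence $\max_xuD_{1+u/2}(W_x\|Q)<tC_\beta$ for some $u>t$. Apply (9) with $Q^{\otimes n}$, take the supremum over input laws, and choose $\varepsilon$ as before. ∎

### B. A Closed-Form Expansion

Define the tilted probability measure $d\widetilde{\mathbb P}=2^{-tD}r^t\,dP_{XY}$. Put
$$
\imath=\ln r(X,Y),\qquad\sigma^2=\widetilde{\mathbb E}\big[\widetilde{\operatorname{Var}}(\imath\mid S)\big].
$$
In channel simulation, (2) shows that $Y\sim Q$ under $\widetilde{\mathbb P}$. Under (A1), all moments of $\imath$ are finite under $\widetilde{\mathbb P}$. We add a nonlattice condition, which implies $\sigma^2>0$.

**(A3)** $\widetilde{\mathbb E}\,\big|\widetilde{\mathbb E}[e^{\mathrm iz\imath}\mid S]\big|<1$ for every real $z\ne0$.

**Theorem 4.** *Under (A1)–(A3), in both problems,*
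$$
L_n^{*\mathbb R}(t)=nD+\frac12\log(2\pi\sigma^2n)+\frac{t-1}{2t}\log(1+t)+o(1) \tag{10}
$$
*and $L_n^{*\mathbb N}(t)=L_n^{*\mathbb R}(t)+\delta(t)+o(1)$, where*
$$
\delta(t)=\frac1t\log\frac{2^t-1}{t\ln2}-\log(2\ln2).
$$

The proof uses tilting in the manner of Bahadur and Rao [17]. The integer correction comes from equidistribution of rounding errors, as in Szpankowski's analysis of Huffman codes [18].

In the remaining proofs, $r$, $w$, $Q$ and $S$ refer to the $n$-fold problem. Write $\imath_n=\ln r$, $m_S=\widetilde{\mathbb E}[\imath_n\mid S]$ and $\sigma_n=\sigma\sqrt n$.

**Lemma 2.** *Assume (A1) and (A3). Let $\xi$ be an independent random variable with a density and all moments finite. Under $\widetilde{\mathbb P}$, let $f_S$ be the conditional density of $(\imath_n+\xi-m_S)/\sigma_n$ given $S$. Then*
$$
\widetilde{\mathbb E}\int_{\mathbb R}|f_S(g)^\alpha-\varphi(g)^\alpha|\,dg\to0.
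$$
*The same holds for the subdensities obtained by restricting to events whose probabilities tend to one.*

The proof is in the Appendix.

*Proof of Theorem 4.* By Theorem 3, it suffices to evaluate $F_n(t)$. Substitute $\ln v=m_s+\sigma_ng$. A change of measure gives
$$
w(s,v)=2^{ntD}\,\widetilde{\mathbb E}\big[e^{-\beta\imath_n}\mathbf 1\{\imath_n>\ln v\}\mid S=s\big]
=\alpha\,2^{ntD}v^{-\beta}\,\frac{f_s(g)}{\sigma_n}, \tag{11}
$$
where $f_s$ is the density in Lemma 2 for $\xi=-\alpha\mathcal E$. Since $dv=v\sigma_n\,dg$,
$$
\int w^\alpha=(\alpha2^{ntD})^\alpha\,\sigma_n^{1-\alpha}\Big(\int_{\mathbb R}\varphi^\alpha dg+o(1)\Big). \tag{12}
$$
The last integral equals $(2\pi)^{(1-\alpha)/2}\alpha^{-1/2}$. Substitution in (5) proves (10).

For integer lengths, let $\nu_n$ be the probability measure with density proportional to $w^\alpha$. We claim that $-\alpha\log w$ is asymptotically uniform modulo one under $\nu_n$. By (11),
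$$
-\alpha\log w=\sigma_ng\log e-\alpha\log f_s(g)+(\text{a term not depending on }g).
$$
For an integer $k\ne0$, its $k$th Fourier coefficient therefore has modulus at most
$$
C\,\widetilde{\mathbb E}\,\Big|\int_{\mathbb R}\psi\big(f_S(g)^\alpha\big)\,e^{2\pi\mathrm ik\sigma_ng\log e}\,dg\Big|,\qquad\psi(z)=z\,e^{-2\pi\mathrm ik\log z}.
$$
With $\psi(0)=0$, the function $\psi$ is Lipschitz on $[0,\infty)$. Lemma 2 lets us replace $f_S$ by $\varphi$ at a cost of $o(1)$. The Riemann–Lebesgue lemma then proves the claim.

Fix $\eta\ne0$ and take $\theta=\log\int w^\alpha-\log(2\ln2)+\eta$ in (6). Since $\theta\to\infty$ and $w\le1$, for large $n$ we have $j_\theta=\theta-\alpha\log w+\Delta$ with $0\le\Delta<1$. Shifts do not change the moduli of Fourier coefficients, so $\Delta$ is asymptotically uniform on $[0,1]$ under $\nu_n$. Thus
$$
\int2^{-\Delta}d\nu_n\to\frac1{2\ln2},\qquad\int2^{t\Delta}d\nu_n\to\frac{2^t-1}{t\ln2}.
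$$
It follows that
$$
\int2^{-j_\theta}\to2^{-\eta},\qquad\frac1t\log\int w\,2^{tj_\theta}=F_n^{\mathbb R}(t)+\delta(t)+\eta+o(1).
$$
For $\eta>0$, the function $j_\theta$ is eventually feasible, and its cost bounds $F_n^{\mathbb N}(t)$ from above. For $\eta<0$, inequality (7) makes its cost a lower bound. Letting $\eta\to0$ completes the proof. ∎

### C. Suboptimality of the Poisson Functional Representation

**Theorem 5.** *Assume (A1)–(A3). In both problems, the cost of the PFR with any code is at least*
$$
L_n^{*\mathbb R}(t)+\frac1t\log\Gamma(2+t)-o(1).
$$
*In channel simulation this holds for every dominating proposal, even if the code depends on the entire Poisson process.*

Convexity of $\ln\Gamma$ gives $t^{-1}\log\Gamma(2+t)\ge(1-\gamma)\log e>0.609$, where $\gamma$ is Euler's constant. Also, $\delta(t)\le1-\log(2\ln2)<0.529$. Hence, with binary codes, the PFR eventually loses more than $0.08$ bits at every order covered by the theorem.

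*Proof.* Let $a(s,v)$ be the density of $(S,r(X,Y)\mathcal E)$. As in (11),
$$
a(s,v)=2^{ntD}\,\widetilde{\mathbb E}[r^{-\beta}e^{-v/r}\mid S=s]=\Gamma(\beta)\,2^{ntD}v^{-\beta}\,\frac{f_s(g)}{\sigma_n}, \tag{13}
$$
where now $\xi$ is the natural logarithm of a Gamma$(\beta,1)$ variable. Lemma 2 and (12) give
$$
\frac{\int a^\alpha}{\int w^\alpha}\to(\beta\,\Gamma(\beta))^\alpha=\Gamma(2+t)^\alpha.
$$
It therefore suffices to show that
$$
\mathbb E\,2^{t\ell}\ge(1-o(1))\Big(\int a^\alpha\Big)^\beta. \tag{14}
$$

*Sampling.* The law of $K$ is a mixture of geometric laws, so it is nonincreasing. We may thus assume that the lengths $\ell_k$ are nondecreasing.

A geometric variable of mean $m$ stochastically dominates $\lceil(m-1)\mathcal E\rceil$. By Proposition 1, given an output with $r\ge n$, the index dominates $\lceil(1-1/n)r\mathcal E\rceil$. The function $j(v)=\ell_{\lceil(1-1/n)v\rceil}$ satisfies $\int2^{-j}\le(1-1/n)^{-1}$.

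Apply (4) to this $j$ and to the subdensity of $r\mathcal E$ on $\{r\ge n\}$. Since $D>0$, we have $\widetilde{\mathbb P}(r<n)\le n^t2^{-ntD}\to0$. The last part of Lemma 2 now gives (14).

*Channel simulation.* Changing the proposal only rescales the arrival times by a function of the output and adds points that are never selected. We may therefore take $Z$ to be Poisson with intensity $Q(dy)\,dv$. Among points with the same output, only the earliest can be selected, so $(Y,Z)$ determines $K$.

Let $p_k=\mathbb P(K=k\mid Z)$. The discrete form of (4) and Jensen's inequality give
$$
\mathbb E\,2^{t\ell}\ge\Big(\mathbb E\sum_kp_k^\alpha\Big)^\beta.
$$
Put $\tau_x=\min_kT_k/r(x,U_k)$, which is a unit exponential variable. The Mecke formula for Poisson processes gives
$$
\mathbb E\sum_kp_k^\alpha=\int\mathbb E\,p(y,v)^\alpha,\qquad p(y,v)=P_X\{x:\tau_x>v/r(x,y)\}.
$$
Note that $\mathbb E\,p(y,v)=a(y,v)$. We next bound the variance of $p(y,v)$.

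Let $H(x,x')=\int\sqrt{r(x,\cdot)\,r(x',\cdot)}\,dQ$. For $b,b'>0$, we have $\mathbb P(\tau_x>b,\ \tau_{x'}>b')=e^{-b-b'+q}$, where
$$
q=\int\min\{b\,r(x,\cdot),\,b'r(x',\cdot)\}\,dQ\le\min\Big\{\frac{b+b'}2,\ \sqrt{bb'}\,H(x,x')\Big\}.
$$
The covariance of the indicators of these two events is thus
$$
e^{-b-b'+q}(1-e^{-q})\le e^{-(b+b')/2}\sqrt{bb'}\,H(x,x')\le C(bb')^{-\beta}H(x,x').
$$
Set $b=v/r(x,y)$ and $b'=v/r(x',y)$, and integrate over $x,x'$. This yields
$$
\operatorname{Var}p(y,v)\le C\big(2^{ntD}v^{-\beta}\big)^2h(y),\qquad h(y)=\widetilde{\mathbb E}[H(X,X')\mid Y=y],
$$
where $X,X'$ are conditionally independent copies given $Y$.

The function $H$ factorizes over coordinates, so $\int h\,dQ=\kappa^n$ for some $\kappa\le1$. If $\kappa=1$, then $W_X=W_{X'}$ almost surely, which forces $\sigma^2=0$. Hence $\kappa<1$.

Finally,
$$
\mathbb E\,p^\alpha\ge a^\alpha-\mathbb E|p-a|^\alpha\ge a^\alpha-(\operatorname{Var}p)^{\alpha/2}.
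$$
Integrate over the region $|g|\le\sqrt n$. By (13) and Lemma 2, the first term gives $(1-o(1))\int a^\alpha$. The second gives at most $Cn\,2^{\alpha ntD}\kappa^{\alpha n/2}$, which is negligible in comparison. This proves (14). ∎

### D. Overflow Probability

The same sampler also handles overflow directly. Let $O_n^*(N)$ be the infimum of $\mathbb P(K>N)$ over exact protocols. This is the probability that the index does not fit in a buffer with $N$ states. Define
$$
O_n(N)=\inf\Big\{\mathbb P(V\ge v_0(S)):\ v_0\ge0,\ \int v_0\,dQ\le N\Big\}.
$$
Thus $1-O_n(N)$ is the largest mass that $w$ assigns to a set of measure $N$.

**Theorem 6.** *Assume (A1) and (A2). Let $R=(\log e)\,\widetilde{\mathbb E}\,\imath$ and $N=\lceil2^{nR}\rceil$. In both problems,*
$$
O_n(N)\le O_n^*(N)\le\big(1+O(2^{-cn})\big)\,O_n(N).
$$

*Proof.* The lower bound is the argument for (8), applied to the first $N$ list entries.

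For the upper bound, let $1/N\le\varepsilon\le1/6$, and take $v_0$ with $\int v_0\,dQ\le(1-3\varepsilon)N$. Apply Lemma 1 with $u=t$, using $A_1=\{v<v_0(s)\}$ and strips of unit height above it. The set $A_1$ needs at most $(1-2\varepsilon)N+1$ candidates. List these first, and fill the remaining positions up to $N$ with the start of the backup sequence. At least $\varepsilon N$ positions remain, so Markov's inequality gives
$$
O_n^*(N)\le O_n((1-3\varepsilon)N)+C\varepsilon^{-t-1}N^{-t}B_t^n.
$$

Put $M=2^{ntD}N^{-t}$. Markov's inequality also gives $O_n(N/2)\le2^tM$. The function $O_n$ is convex, because $w$ is nonincreasing in $v$. Since $(1-3\varepsilon)N=(1-6\varepsilon)N+6\varepsilon(N/2)$,
$$
O_n^*(N)\le O_n(N)+CM\Big(\varepsilon+\varepsilon^{-t-1}(B_t2^{-tD})^n\Big).
$$
We have $B_t<2^{tD}$, and Jensen's inequality gives $R\ge D>0$. Choosing $\varepsilon=2^{-cn}$ with $c$ small makes the last term $O(M2^{-cn})$.

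It remains to show that $O_n(N)\ge M2^{-o(n)}$. For any admissible $v_0$, consider the event
$$
\{v_0(S)\le nN\}\cap\{2nN\le r\le2^{n^{2/3}}N\}.
$$
By Markov's inequality and the central limit theorem, its tilted probability is at least $1/2-o(1)$, uniformly in $v_0$. Given $(X,Y)$ in this event, $V\ge v_0(S)$ with probability at least $1/2$. Undoing the tilt gives $O_n(N)\ge(1/4-o(1))\,M\,2^{-tn^{2/3}}$. ∎

## VI. Numerical Examples

For the normal example of [1], take $P=\mathcal N(0,1)$ and $Q=\mathcal N(m,1)$ with $m\ne0$. Then
$$
D=\tfrac12\beta m^2\log e,\qquad\sigma^2=m^2.
$$
For the additive Gaussian channel with Gaussian input and signal-to-noise ratio $\lambda>0$, normalize the noise variance to one. Then $Q_\beta$ is normal with variance $1+\beta\lambda$, and
$$
D=\frac12\log(1+\beta\lambda),\qquad\sigma^2=\frac{\lambda(\lambda+2)}{2(1+\beta\lambda)^2}.
$$
Both examples satisfy (A1)–(A3) for every $t>0$. The remaining constants depend only on $t$ and are given below in bits.

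| $t$ | $\frac{t-1}{2t}\log(1+t)$ | Integer correction $\delta(t)$ | PFR term $\frac1t\log\Gamma(2+t)$ |
|---|---|---|---|
| $1/2$ | $-0.292$ | $0.043$ | $0.821$ |
| $1$ | $0$ | $0.058$ | $1.000$ |
| $2$ | $0.396$ | $0.086$ | $1.292$ |
| $4$ | $0.871$ | $0.138$ | $1.727$ |

At $t=1$, the bounds of [4] place the optimal cost of a binary code in an interval of width four bits. Theorem 4 identifies it as
$$
nD+\tfrac12\log(2\pi\sigma^2n)+0.0575\ldots+o(1).
$$
The binary symmetric and binary erasure channels violate (A3). They are still covered by Theorems 3 and 6 whenever they are noisy and $I(X;Y)>0$.

## VII. Conclusion

Under a moment condition and a nondegeneracy condition, the optimal Campbell cost of a memoryless problem equals the cost of coding its width function, up to an exponentially small error. A sampler that serves rare outputs first attains this value. In the nonlattice case, the PFR does not.

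Two cases are not covered. The first is $t=0$, where typical outputs determine the cost and the argument for priority no longer applies. The second is channel simulation when (A2) fails, so that the outputs dominating the cost are not rare given the input.

## Appendix: Proof of Lemma 2

All expectations are under $\widetilde{\mathbb P}$. We first show that
$$
\widetilde{\mathbb E}\int|f_S-\varphi|\,dg\to0. \tag{15}
$$
Convolving the density of $\xi$ with a narrow Fejér kernel changes it arbitrarily little in $L^1$, and it changes $f_S$ by no more. For (15), we may therefore assume that the characteristic function $\hat\xi$ of $\xi$ is supported in some interval $[-A,A]$.

Let $\chi_s$ be the single-letter conditional characteristic function of $\imath$ minus its conditional mean. Let $d(s)$ be the corresponding conditional variance, and write $S=(S_1,\dots,S_n)$. Fourier inversion gives
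$$
\widetilde{\mathbb E}\sup_g|f_S(g)-\varphi(g)|\le\frac1{2\pi}\int_{\mathbb R}\widetilde{\mathbb E}\,\Big|\hat\xi(z/\sigma_n)\prod_{i=1}^n\chi_{S_i}(z/\sigma_n)-e^{-z^2/2}\Big|\,dz. \tag{16}
$$

For fixed $z$, the quantity $n(\chi_s(z/\sigma_n)-1)$ tends to $-z^2d(s)/(2\sigma^2)$ and is bounded in modulus by $z^2d(s)/(2\sigma^2)$. Dominated convergence and the law of large numbers give
$$
\sum_i\big(\chi_{S_i}(z/\sigma_n)-1\big)\to-z^2/2
$$
in probability. Since also $\max_id(S_i)/n\to0$, the product in (16) tends to $e^{-z^2/2}$ in probability. The integrand in (16) thus tends to zero for each $z$.

To dominate it, let $b(z)=\widetilde{\mathbb E}|\chi_{S_1}(z)|$. This function is continuous, and it is less than one for $z\ne0$ by (A3). Near zero,
$$
b(z)^2\le\widetilde{\mathbb E}|\chi_{S_1}(z)|^2=1-\sigma^2z^2+o(z^2).
$$
Hence $b(z)\le e^{-cz^2}$ on $[-A,A]$. By independence, the integrand in (16) is at most $e^{-cz^2/\sigma^2}+e^{-z^2/2}$. So (16) tends to zero. Since $\int|f_S-\varphi|\,dg=2\int(\varphi-f_S)^+dg$, this proves (15).

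Now return to the original $\xi$. The variable $\imath_n-m_S$ is a sum of centered i.i.d. terms with all moments finite. Hence $\widetilde{\mathbb E}\int f_S\,(1+g^2)^{2t}dg$ is bounded in $n$. The Cauchy–Schwarz inequality and (15) give
$$
\widetilde{\mathbb E}\int|f_S-\varphi|\,(1+g^2)^t\,dg\to0.
$$
Finally, $|f_S^\alpha-\varphi^\alpha|\le|f_S-\varphi|^\alpha$, so Hölder's inequality yields
$$
\widetilde{\mathbb E}\int|f_S^\alpha-\varphi^\alpha|\,dg\le\pi^{1-\alpha}\Big(\widetilde{\mathbb E}\int|f_S-\varphi|\,(1+g^2)^t\,dg\Big)^\alpha\to0.
$$
Restricting to events whose probabilities tend to one preserves both (15) and the moment bound. This proves the last assertion. ∎
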